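\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\title{\textbf{A Short Proof of the Representation Theorem\\ for Max-Aggregated Conformal Scores}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In multivariate conformal prediction, taking the maximum of one score per output yields prediction sets that are Cartesian products. Alami and Ben Taieb showed that, for nonnegative, uniformly Lipschitz scores vanishing at a reference value, the same sets are obtained by rectangularizing a conditional density. Their density is normalized by solving a nonlinear equation for each feature vector. We give a shorter proof based on an explicit formula: we truncate a fixed unbounded density at a decreasing function of the score, and return the lost mass to a cube. The proof requires no tail estimate, limiting argument or implicitly defined parameter, and the density is still positive and continuous in the output. The same argument covers all continuous scores with a measurable minimizer, so the Lipschitz and sign conditions can be dropped.
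\end{abstract}

\section{Introduction}

Conformal prediction (CP) converts a nonconformity score into prediction sets whose coverage is guaranteed in finite samples \citep{vovk2005,papadopoulos2002}. When the output is a vector, two kinds of scores are in wide use \citep{dheur2025}. Scores built from a conditional density adapt to the shape of the distribution. Scores built as a maximum over the outputs give product sets, which can be read one coordinate at a time.

The representation theorem of \citet{alami2026} relates the two: under regularity assumptions, a score of the second kind has the same prediction sets as the \emph{rectangularization} of some conditional density. The difficulty lies in making this density integrate to one. Dividing a candidate by its integral adds a feature-dependent term to the score, which can reorder the calibration points and change the prediction sets. Most of the original proof is devoted to avoiding this problem. Two questions follow. Can the normalization be carried out explicitly? And which of the assumptions does it really need?

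We answer both by normalizing through addition. We start from a function with the right rectangularization and mass at most one, and add the missing mass in a region where the rectangularization does not detect it.

\paragraph{Summary of contributions.}
(i) We give an explicit formula for a representing density (Section~\ref{sec:construction}).
(ii) We deduce the representation theorem from two pointwise comparisons, under weaker assumptions than the original ones (Section~\ref{sec:theorem}).
(iii) We show that a variant of the formula also recovers the exact score identity obtained inside the original proof (Proposition~\ref{prop:linear}).

\section{Background and Notation}
\label{sec:background}

\textbf{Setup and notation.} Features are denoted by $x\in\mathcal X$ and outputs by $y\in\mathbb R^d$, with $d\ge2$. We write $[d]:=\{1,\dots,d\}$, and $y_{-j}$ for $y$ with its $j$-th coordinate removed. A \emph{conditional density} is a jointly measurable function $p(y\mid x)\ge0$ with $\int_{\mathbb R^d}p(y\mid x)\,dy=1$ for every $x$.

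\paragraph{Conformal prediction.}
Fix calibration data $(X_i,Y_i)_{i=1}^n$ and a level $\alpha\in(0,1)$, and let $k_\alpha:=\lceil(n+1)(1-\alpha)\rceil$. For a nonconformity score (NCS) $s:\mathcal X\times\mathbb R^d\to\mathbb R$, let $\hat q_\alpha(s)$ be the $k_\alpha$-th smallest of the values $s(X_i,Y_i)$, or $+\infty$ if $k_\alpha>n$. The split conformal set is
\[
\mathcal H_\alpha(x;s):=\{y\in\mathbb R^d: s(x,y)\le\hat q_\alpha(s)\}.
\]

\paragraph{Density rectangularization.}
Following \citet{alami2026}, the rectangularization of a conditional density $p$ that is bounded in $y$ is
\[
p^H(y\mid x):=\min_{j\in[d]}p_j^H(y_j\mid x),
\qquad
p_j^H(y_j\mid x):=\sup_{y_{-j}\in\mathbb R^{d-1}}p(y\mid x).
\]

\section{Max-Aggregated Scores and Related Work}
\label{sec:related}

\paragraph{Max-score and density-based methods.}
Univariate scores $s_1,\dots,s_d:\mathcal X\times\mathbb R\to\mathbb R$ define the max-aggregated score
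\[
s_{\max}(x,y):=\max_{j\in[d]}s_j(x,y_j).
\]
Its conformal sets are products of subsets of $\mathbb R$, called generalized hyperrectangles by \citet{alami2026}. Typical choices of $s_j$ are residuals and conformalized quantile regression (CQR) scores \citep{romano2019,sampson2024}. Density-based methods use scores such as $-\log p$ \citep{sadinle2019}. The supremum defining $p_j^H$ is the profiling operation of likelihood theory; see, e.g., \citet{maclaren2018}.

\paragraph{The representation theorem.}
Assumptions (S) of \citet{alami2026} require each $s_j$ to be measurable and nonnegative, with two further properties:
\begin{itemize}
\item[(A1)] $s_j(x,m_j(x))=0$ for all $x$, for some measurable $m_j:\mathcal X\to\mathbb R$;
\item[(A2)] $s_j(x,\cdot)$ is $L_j$-Lipschitz, with $L_j<\infty$ independent of $x$.
\end{itemize}
Their Theorem~5.1 states that, under (S), some conditional density $\tilde p$ satisfies
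\begin{equation}
\label{eq:representation}
\mathcal H_\alpha(x;s_{\max})=\mathcal H_\alpha(x;-\log\tilde p^H)\qquad\forall\,x\in\mathcal X.
\end{equation}

\paragraph{The original proof.}
The only earlier proof we know of is theirs. With $m:=(m_1,\dots,m_d)$ and $0<C<2(\prod_jL_j)^{-1/d}$, it considers the functions
\[
\exp\Big(-C\sum_{j}s_j(x,y_j)-\lambda R(y-m(x))\Big),
\qquad
R(u):=\sum_{i\ne j}u_i^2|u_j|,\quad\lambda>0.
\]
A tail estimate shows that their mass is finite. Dominated convergence shows that the mass is continuous in $\lambda$ and vanishes as $\lambda\to\infty$. Monotone convergence and (A2) show that it exceeds one for small $\lambda$. The intermediate value theorem then provides a root $\lambda(x)$ at which the mass is one, and strict monotonicity is used to prove that this root is measurable. Finally, the rectangularization is computed from an upper bound on the density that is attained on the coordinate axes through $m(x)$. We borrow this final idea and replace everything that precedes it.

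\paragraph{Truncation of densities.}
Taking the minimum of two functions and treating the remaining mass separately is a classical device. It underlies maximal couplings \citep{lindvall1992} and speculative sampling \citep{leviathan2023}, and the same minimum arises in rejection sampling with an envelope that fails to dominate \citep{tierney1994}. Our contribution is to apply it to a density that is infinite exactly where we want to prescribe values.

\section{Our Truncation Construction}
\label{sec:construction}

We now define the representing density for given measurable reference values $m_1(x),\dots,m_d(x)$. Proofs are collected in Appendix~\ref{app:proofs}. The ingredients are two probability densities on $\mathbb R$,
\[
\gamma(t):=\frac{e^{-|t|}}{2\sqrt{\pi|t|}}\quad\text{with }\gamma(0):=+\infty,
\qquad\qquad
\beta(t):=\max\{0,\,1-|t-2|\}.
\]
The first is the symmetrized Gamma$(1/2)$ density and the second is the triangular density on $[1,3]$. Both are at most $1$ on $[1,3]$. Their products
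\[
w(y\mid x):=\prod_{j=1}^d\gamma\big(y_j-m_j(x)\big),
\qquad
b(y\mid x):=\prod_{j=1}^d\beta\big(y_j-m_j(x)\big)
\]
are conditional densities on $\mathbb R^d$.

\begin{definition}[Representing density]
\label{def:density}
Let $g(t):=2+e^{-t}$, and define the ceiling $F$ and the truncation $h$ by
\[
F(y\mid x):=g\big(s_{\max}(x,y)\big),
\qquad
h(y\mid x):=\min\{F(y\mid x),\,w(y\mid x)\}.
\]
The representing density is
\begin{equation}
\label{eq:density}
\tilde p(y\mid x):=h(y\mid x)+\big(1-a(x)\big)\,b(y\mid x),
\qquad
a(x):=\int_{\mathbb R^d}h(z\mid x)\,dz.
\end{equation}
\end{definition}

The pole of $\gamma$ makes $h$ equal to the ceiling on the coordinate hyperplanes through $m(x)$, while the bound $h\le w$ keeps its mass at most one. The second term in \eqref{eq:density} supplies the remaining mass, and the constant $2$ in $g$ leaves room for it under the ceiling.

\begin{remark}
The suprema $p_j^H$ are sensitive to changes of $p$ on null sets, so \eqref{eq:representation} is informative only for a regular version of the density. The original construction is positive and continuous in $y$. Ours has the same properties, and we include them in the statement below.
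\end{remark}

\section{A Representation Theorem for Continuous Scores}
\label{sec:theorem}

No Lipschitz constant appears in Definition~\ref{def:density}. Accordingly, we work under the following conditions.

\paragraph{Assumptions (W).}
Each $s_j:\mathcal X\times\mathbb R\to\mathbb R$ is measurable, and:
\begin{itemize}
\item[(W1)] $s_j(x,m_j(x))\le s_j(x,z)$ for all $x$ and $z$, for some measurable $m_j:\mathcal X\to\mathbb R$;
\item[(W2)] $s_j(x,\cdot)$ is continuous for every $x$.
\end{itemize}
Assumptions (S) imply (W), since a zero of a nonnegative function is a minimizer and Lipschitz functions are continuous. The next result therefore contains Theorem~5.1 of \citet{alami2026}.

\begin{theorem}
\label{thm:main}
Let $d\ge2$ and let $s_1,\dots,s_d$ satisfy \textup{(W)}. Then \eqref{eq:density} defines a conditional density, and $\tilde p(\cdot\mid x)$ is positive, bounded and continuous for every $x$. Moreover, $\tilde p^H=g\circ s_{\max}$, and for every calibration set and every $\alpha\in(0,1)$,
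\[
\mathcal H_\alpha(x;s_{\max})=\mathcal H_\alpha(x;-\log\tilde p^H)\qquad\forall\,x\in\mathcal X.
\]
\end{theorem}

\paragraph{Examples.}
The standardized residual $|y_j-\mu_j(x)|/\sigma_j(x)$ satisfies (W) for all measurable $\mu_j$ and $\sigma_j>0$, whereas (A2) requires $\inf_x\sigma_j(x)>0$. The CQR score $\max\{\hat Q_j^-(x)-y_j,\;y_j-\hat Q_j^+(x)\}$, with measurable quantile estimates $\hat Q_j^-<\hat Q_j^+$, takes negative values and so violates (S). It satisfies (W) without modification, with $m_j=(\hat Q_j^-+\hat Q_j^+)/2$.

\medskip

The original proof yields the identity $-\log\tilde p^H=Cs_{\max}$ along the way. This identity is not part of the representation theorem, but truncation recovers it too, for all the original values of $C$ and for the endpoint of their range.

\begin{proposition}
\label{prop:linear}
Let $d\ge2$, assume \textup{(S)} with constants $L_j>0$, and let $0<C\le2(\prod_jL_j)^{-1/d}$. Then there is a conditional density $\tilde p$, positive, bounded and continuous in $y$, such that $-\log\tilde p_j^H=Cs_j$ for every $j\in[d]$. In particular, $-\log\tilde p^H=Cs_{\max}$.
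\end{proposition}

\section*{Conclusion}

We proved the representation theorem for max-aggregated scores by truncating one fixed density and adding a multiple of another. Normalization is then immediate, and the Lipschitz and sign assumptions become unnecessary.

Some limitations remain. The coefficient $a(x)$ is an integral that may have no closed form, although its value is not needed to compute $\tilde p^H$. Also, like the original density, ours is designed to reproduce given prediction sets and should not be read as a model of the data.

\appendix

\section{Proofs}
\label{app:proofs}

We omit $x$ from the notation when it is fixed.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
\emph{Step 1: $\tilde p$ is a density.}
Since $0<h\le w$, we have $a\le1$. Hence $\tilde p>0$ and $\int\tilde p=a+(1-a)=1$. The function $a$ is measurable by Tonelli's theorem, so $\tilde p$ is jointly measurable. It is continuous in $y$ because $F$ and $b$ are finite and continuous, and $w$ is continuous with values in $(0,\infty]$.

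\smallskip
\emph{Step 2: comparison with the ceiling.}
On the cube $m+[1,3]^d$ we have $\tilde p\le w+b\le2<F$. Off this cube $b=0$, so $\tilde p=\min\{F,w\}$. A point with $y_k=m_k$ lies off the cube and has $w(y)=\infty$. Thus
\begin{equation}
\label{eq:ceiling}
\tilde p(y)\le F(y)\ \text{ for all }y,\quad\text{with equality if }y_k=m_k\text{ for some }k\in[d].
\end{equation}
In particular, $\tilde p$ is bounded by $F(m)$, by (W1).

\smallskip
\emph{Step 3: rectangularization.}
Fix $y$ and $j$, and let $y^{(j)}$ be the point $m$ with its $j$-th coordinate replaced by $y_j$. By (W1), $s_{\max}(y^{(j)})\le s_{\max}(y)$. Since $d\ge2$, equality holds in \eqref{eq:ceiling} at $y^{(j)}$. As $g$ is decreasing,
\begin{equation}
\label{eq:chain}
F(y)\le F(y^{(j)})=\tilde p(y^{(j)})\le\tilde p_j^H(y_j)\le\sup_{z:\,z_j=y_j}F(z)\le g\big(s_j(y_j)\big).
\end{equation}
The minimum over $j$ of the right-hand side is $F(y)$, so $\tilde p^H=F=g\circ s_{\max}$.

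Therefore $-\log\tilde p^H=\psi\circ s_{\max}$, where $\psi:=-\log g$ is strictly increasing and does not depend on $x$. If $k_\alpha>n$, both conformal sets are $\mathbb R^d$. Otherwise $\hat q_\alpha(\psi\circ s_{\max})=\psi(\hat q_\alpha(s_{\max}))$, because $\psi$ preserves the order of the calibration scores, and the two sets again coincide.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:linear}}]
We use Definition~\ref{def:density} with $g(t):=e^{-Ct}$ and a different density $b$. Let
\[
\ell(y):=\exp\Big(-C\sum_{j=1}^dL_j|y_j-m_j|\Big),
\qquad
r:=\max\{\ell-h,\,0\}.
\]
By (A1) and (A2), $\ell\le F$, and by the choice of $C$, $\int\ell=\prod_j\frac{2}{CL_j}\ge1$. Near $m$ we have $h\le1<w$, so $a<1$. Hence
\[
0<1-a\le\int(\ell-h)\le\int r\le\int\ell<\infty.
\]
Thus $b:=r/\int r$ is a conditional density, continuous in $y$, and with this choice
\[
h\le\tilde p\le h+r=\max\{h,\ell\}\le F.
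\]
Since $h=F$ wherever $w=\infty$, \eqref{eq:ceiling} holds. Steps 1 and 3 above now apply unchanged. Finally, (A1) and nonnegativity give $F(y^{(j)})=g(s_j(y_j))$, so \eqref{eq:chain} yields $\tilde p_j^H(y_j)=e^{-Cs_j(y_j)}$.
\end{proof}

\end{document}
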